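# A Two-Terminal Proof of the Multiple Private Key Theorem for Continuous Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhou's inner bound for generating two private keys with an untrusted helper, under strong secrecy, from a continuous memoryless source with finite differential entropies. The proof shows that no multi-terminal coding result is needed. Once the terminals are put in order, each one runs ordinary two-terminal key agreement with the base station. A single inequality for the hash of a single sequence gives both reliability and secrecy, with exponential decay, and time sharing between two orders gives the whole region. We also give a short converse, which shows that the region is optimal when the two users' sources are conditionally independent given the helper's. Under the same entropy assumption, the arguments prove Zhou's inner and outer bounds for any number of terminals.

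## I. Introduction

Key agreement from correlated observations goes back to Maurer [1] and to Ahlswede and Csiszár [2]. Suppose that a sender observes $X^n$, a receiver observes $Y^n$ and an eavesdropper observes $Z^n$. For discrete memoryless sources, one public message then suffices to agree on a key of rate $I(X;Y)-I(X;Z)$. Csiszár and Narayan later treated helpers [3] and arbitrarily many terminals [4], including private keys, which must be hidden from some of the participants. Nitinawarat and Narayan [5] handled Gaussian sources by quantization.

Ye and Narayan [6] and Zhang *et al.* [7] studied the simultaneous generation of two keys by three terminals. Zhang *et al.* [8] introduced the cellular model with a helper for discrete sources, and Chou and Yener [9] studied a related many-to-one network.

Zhou [10] considered the cellular model for continuous memoryless sources (CMS), with each key hidden from both the helper and the other user. His main theorem is an inner bound on the capacity region, which is tight under a Markov condition. His achievability proof has four parts:

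- a Rényi divergence bound for hashes of several sequences;
- a Gallager-type analysis of joint Slepian–Wolf decoding;
- Fourier–Motzkin elimination;
- a comparison of quantized entropies with differential entropies.

His converse adapts the fractional partition inequalities of [5]. This is the only earlier proof of the theorem that we know.

### A. Main Contributions

Firstly, we reduce Zhou's theorem to the two-terminal problem. Order the terminals. The base station, which observes $A_0$, can recover the quantized sources from last to first. When it reaches terminal $t$, it knows the quantized versions of $A_0$ and of the later sources $A_{>t}$. The adversary of terminal $t$ holds the sources $A_{-t}$ of the other terminals, so their messages tell it nothing new. The two-terminal rate formula therefore suggests the rate

$$v_t=I(A_t;A_0,A_{>t})-I(A_t;A_{-t}).\tag{1}$$

We prove that these rates are simultaneously achievable. Their partial sums are exactly Zhou's bounds, so time sharing finishes the proof.

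This removes all four parts listed above. The only coding estimate is Lemma 1, which concerns one sequence. Quantization has to approximate only the first mutual information in (1), since it can only decrease the second.

Secondly, we prove the converse from the chain rule and Fano's inequality. Both halves of the argument work for any number of terminals, so we also obtain a full proof of [10, Theorem 4], which is sketched there.

The individual tools are classical, and the contribution is the reduction. From [10] we keep the idea of hashing quantized sources while leaving the adversary's observation unquantized, and the idea of bounding the leakage through the joint uniformity of key and message. Corner points and time sharing are standard in distributed source coding, and convex combinations of schemes are used for multiple keys in [6], [7]. No result of [10] is used.

### B. Organization of the Paper

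Section II states the hashing lemma. Section III gives the model and the theorems. Sections IV and V prove achievability and the converse, and Section VI concludes. The two supporting lemmas are proved in the appendix.

### Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $U_{\mathcal K}$ is the uniform distribution on $\mathcal K$. Let $\mathcal T=[T]$. For $\mathcal U\subseteq\mathcal T$, put $\mathcal U^{\mathrm c}=\mathcal T\setminus\mathcal U$ and $A_{\mathcal U}=(A_t)_{t\in\mathcal U}$. We abbreviate $A_{-t}=A_{\mathcal T\setminus\{t\}}$ and $A_{>t}=(A_{t+1},\dots,A_T)$. Neither contains $A_0$. Vectors are compared coordinatewise. The symbol $\epsilon_n$ denotes a bound of the form $Ce^{-cn}$, where $C,c>0$ do not depend on $n$ and may change from line to line.

## II. Output Entropy of a Hash Function

### A. Preliminary

Let $K$ take values in a finite set $\mathcal K$, and let $V$ be arbitrary. Then

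$$D(P_{KV}\,\|\,U_{\mathcal K}\times P_V)=\log|\mathcal K|-H(K|V).\tag{2}$$

The maximum a posteriori (MAP) estimate $\hat K$ of $K$ from $V$ satisfies

$$\Pr\{\hat K\ne K\}\le H(K|V),\tag{3}$$

because every probability vector $\pi$ has $1-\max_k\pi_k\le-\log\max_k\pi_k\le H(\pi)$. Secrecy and reliability are thus both controlled by conditional entropies.

A *random hash* is a function chosen uniformly among all functions between two given finite sets, independently of the sources. Two independent random hashes on the same domain together form a random hash into the product of their ranges. Entropies are computed for a fixed hash $f$, and $\mathbb E_f$ averages over $f$.

### B. Output Entropy

A hash of $X^n$ with $N$ values has conditional entropy at most $\min\{\log N,\,nH(X|Z)\}$ given $Z^n$. A random hash almost attains this bound.

**Lemma 1.** *Let $(X^n,Z^n)$ be i.i.d. copies of $(X,Z)$, where $X$ has a finite alphabet $\mathcal X$ and $Z$ is arbitrary. Let $f:\mathcal X^n\to[N]$ be a random hash, where $\frac1n\log N\to r$ and $r\ne H(X|Z)$. Then*

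$$\mathbb E_f\,H(f(X^n)|Z^n)\ \ge\ \min\{\log N,\ nH(X|Z)\}-\epsilon_n .$$

The proof is in Appendix A. Both cases of the lemma are known. The case $r<H(X|Z)$ is privacy amplification, and our argument for it follows Bennett *et al.* [11] and Hayashi [12, Theorem 1]. The case $r>H(X|Z)$ is an entropy form of the Slepian–Wolf theorem [13], studied by Tan and Hayashi [14]. Jensen's inequality is applied to decoding in a similar way in [15]. Here the two cases are two ways of factoring the same expression.

## III. Private Key Capacity Region for CMS

### A. Two Private Keys with a Helper

Let $T=3$. Bob (the base station), Alice, Charlie and the helper Helen observe $A_0^n,A_1^n,A_2^n$ and $A_3^n$, respectively. The samples are i.i.d. copies of $(A_0,A_{\mathcal T})$, whose components take values in Euclidean spaces. As in [10], we assume throughout that there is a joint density and that

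$$|h(A_{\mathcal V})|<\infty\quad\text{for every non-empty }\mathcal V\subseteq\{0\}\cup\mathcal T.\tag{4}$$

The parties speak in turn over a public channel for finitely many rounds. Each message is a function of its sender's observation and the earlier messages, and $\mathbf F$ is the whole transcript. Let $\mathcal S=\{1,2\}$. For each $t\in\mathcal S$, terminal $t$ computes a key $K_t$ in a finite set $\mathcal K_t$ from $(A_t^n,\mathbf F)$. The base station computes an estimate $\hat K_t\in\mathcal K_t$ from $(A_0^n,\mathbf F)$.

**Definition 1.** A vector $(R_t)_{t\in\mathcal S}$ is *achievable* if some sequence of protocols satisfies, for every $t\in\mathcal S$,

$$\Pr\{K_t\ne\hat K_t\}\to0,\tag{5}$$

$$\sigma_t:=D\big(P_{K_tA_{-t}^n\mathbf F}\,\big\|\,U_{\mathcal K_t}\times P_{A_{-t}^n\mathbf F}\big)\to0,\tag{6}$$

$$\liminf_{n\to\infty}\tfrac1nH(K_t)\ge R_t.\tag{7}$$

The closure of the set of achievable pairs is the capacity region $\mathcal C_{\rm MP}$.

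We allow negative coordinates, for which (7) holds trivially. Let $\mathcal R^*$ consist of the pairs satisfying

$$\begin{aligned}
R_1&\le I(A_1;A_0|A_2,A_3),\\
R_2&\le I(A_2;A_0|A_1,A_3),\\
R_1+R_2&\le I(A_1,A_2;A_0|A_3)-I(A_1;A_2|A_3).
\end{aligned}\tag{8}$$

**Theorem 2** ([10, Theorem 2]). *Under (4), $\mathcal R^*\subseteq\mathcal C_{\rm MP}$. More precisely, for every $(R_1,R_2)\in\mathcal R^*$ and $\eta>0$, the pair $(R_1-\eta,R_2-\eta)$ is achieved by one-round protocols with finite messages, in which the base station is silent and the quantities in (5) and (6) decay exponentially.*

**Corollary 3** ([10, Corollary 3]). *If (4) holds and $A_1-A_3-A_2$ is a Markov chain, then $\mathcal C_{\rm MP}=\mathcal R^*$.*

### B. The Cellular Model

Now let $T$ and the non-empty set $\mathcal S\subseteq\mathcal T$ of key-generating terminals be arbitrary. Keep the rest of the model, including (4), and call the capacity region $\mathcal C_{\rm CP}$. Define

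$$\rho(\mathcal U)=\sum_{t\in\mathcal U}h(A_t|A_{-t})-h(A_{\mathcal U}|A_0,A_{\mathcal U^{\mathrm c}}),$$

and

$$\begin{aligned}
\mathcal R_{\rm in}&=\Big\{R:\ \sum_{t\in\mathcal U}R_t\le\rho(\mathcal U)\ \text{ for all }\emptyset\ne\mathcal U\subseteq\mathcal S\Big\},\\
\mathcal R_{\rm out}&=\Big\{R:\ \sum_{t\in\mathcal U}R_t\le I(A_{\mathcal U};A_0|A_{\mathcal U^{\mathrm c}})\ \text{ for all }\emptyset\ne\mathcal U\subseteq\mathcal S\Big\}.
\end{aligned}$$

**Theorem 4** ([10, Theorem 4]). *Under (4), $\mathcal R_{\rm in}\subseteq\mathcal C_{\rm CP}\subseteq\mathcal R_{\rm out}$.*

For $T=3$, the three right sides of (8) are $\rho(\{1\})$, $\rho(\{2\})$ and $\rho(\{1,2\})$. The first two identities are immediate. The third follows from

$$h(A_1|A_2,A_3)+h(A_2|A_1,A_3)=h(A_1,A_2|A_3)-I(A_1;A_2|A_3).$$

## IV. Proof of Theorem 2 and of the Inner Bound in Theorem 4

Fix $\delta>0$. In Sections IV-A to IV-C we achieve the rates $v_t-3\delta$, with $v_t$ as in (1), for all $t\in\mathcal T$ simultaneously. Terminals outside $\mathcal S$ simply discard their keys.

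### A. Coding Strategy

We use the following standard property of mutual information. Its short proof is in Appendix B.

**Lemma 5.** *Under (4), there are finite-valued functions $B_t=g_t(A_t)$, $t\in\{0\}\cup\mathcal T$, such that*

$$I(B_t;B_0,B_{>t})\ge I(A_t;A_0,A_{>t})-\delta\quad\text{for all }t\in\mathcal T.$$

Apply these quantizers to every sample. Put $Y_t=(B_0,B_{>t})$, and choose the message rate and the key rate

$$\tilde R_t=H(B_t|Y_t)+\delta,\qquad R_t'=H(B_t|A_{-t})-H(B_t|Y_t)-2\delta .$$

By Lemma 5 and data processing,

$$R_t'=I(B_t;Y_t)-I(B_t;A_{-t})-2\delta\ \ge\ v_t-3\delta.\tag{9}$$

Let $f_t$ and $\varphi_t$, $t\in\mathcal T$, be independent random hashes of $B_t^n$. Their ranges $\mathcal M_t$ and $\mathcal K_t$ have sizes $\lceil e^{n\tilde R_t}\rceil$ and $\lceil e^{nR_t'}\rceil$, respectively.

Terminal $t$ publishes $M_t=f_t(B_t^n)$ and keeps $K_t=\varphi_t(B_t^n)$, so $\mathbf F=M_{\mathcal T}$. The base station forms the MAP estimate $\hat B_{\mathcal T}^n$ from $(B_0^n,\mathbf F)$ and outputs $\hat K_t=\varphi_t(\hat B_t^n)$.

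### B. Analysis of Key Agreement

Let

$$\alpha_t:=H(B_t^n|M_t,Y_t^n)=nH(B_t|Y_t)-H(M_t|Y_t^n).$$

Since $\tilde R_t>H(B_t|Y_t)$, Lemma 1 gives $\mathbb E\,\alpha_t\le\epsilon_n$. By (3) and the chain rule, taken from $t=T$ down to $t=1$,

$$\Pr\{\hat B_{\mathcal T}^n\ne B_{\mathcal T}^n\}\le H(B_{\mathcal T}^n|B_0^n,\mathbf F)=\sum_{t\in\mathcal T}H(B_t^n|Y_t^n,\mathbf F)\le\sum_{t\in\mathcal T}\alpha_t.\tag{10}$$

### C. Analysis of Secrecy

If $R_t'\le0$, then $|\mathcal K_t|=1$ and $\sigma_t=0$. Suppose that $R_t'>0$. Every message other than $M_t$ is a function of $A_{-t}^n$. Hence (2) gives

$$\sigma_t=\log|\mathcal K_t|-H(K_t|M_t,A_{-t}^n)\le\log\big(|\mathcal K_t||\mathcal M_t|\big)-H(K_t,M_t|A_{-t}^n),$$

where we used $H(M_t|A_{-t}^n)\le\log|\mathcal M_t|$. The pair $(\varphi_t,f_t)$ is a random hash of limiting rate $R_t'+\tilde R_t=H(B_t|A_{-t})-\delta$. Lemma 1 therefore gives $\mathbb E\,\sigma_t\le\epsilon_n$.

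All the $\alpha_t$ and $\sigma_t$ are non-negative, and their sum has mean at most $\epsilon_n$. Fix hashes for which the sum is at most its mean. By (10), the resulting deterministic protocol satisfies (5) and (6) with exponential decay. By (2) and (9), it also satisfies

$$H(K_t)\ge\log|\mathcal K_t|-\sigma_t\ge n(v_t-3\delta)-\epsilon_n .$$

### D. Analysis of the Rate Region

Each labeling of the terminals gives a vector $v$ through (1), which we call a *corner*. Since $v_t=h(A_t|A_{-t})-h(A_t|A_0,A_{>t})$, the chain rule gives

$$v_1+\dots+v_j=\rho([j])\qquad\text{for all }j\in\mathcal T.\tag{11}$$

Corners can be time shared. Given positive weights $\lambda_i$ with sum one, run the protocol for the $i$th corner on its own block of $\lfloor\lambda_in\rfloor$ samples. Each terminal concatenates its messages and its keys. The blocks are independent, so key entropies and the divergences (6) add, while error probabilities at most add. The protocol still has one round and exponential decay.

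As $\delta$ is arbitrary, it remains to show that every point of the region lies below a convex combination of corners.

*Two keys.* Write $a,b,c$ for the three right sides of (8). By (11), the orders $(1,2,3)$ and $(2,1,3)$ give the key rate pairs

$$(a,\ c-a)\qquad\text{and}\qquad(c-b,\ b).$$

Let $(R_1,R_2)\in\mathcal R^*$. If $R_1\le c-b$, this pair lies below the second corner. Otherwise $c-b<R_1\le a$, and the pair lies below $(R_1,c-R_1)$, which is on the segment joining the two corners. This proves Theorem 2. ∎

*Any number of keys.* We use the summation by parts behind Edmonds' greedy algorithm [16]. Let $\mathcal G\subseteq\mathbb R^{\mathcal S}$ be the set of vectors lying below a convex combination of corners, restricted to the coordinates in $\mathcal S$. This set is closed and convex.

Suppose that $R\in\mathcal R_{\rm in}\setminus\mathcal G$. Then some $w$ satisfies $w\cdot R>\sup_{x\in\mathcal G}w\cdot x$. We have $w\ge0$, because $\mathcal G$ is closed under decreasing coordinates. Label the terminals so that $\mathcal S=[k]$ and $w_1\ge\dots\ge w_k$, and set $w_{k+1}=0$. By (11), the corner $v$ of this labeling satisfies

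$$w\cdot R=\sum_{j=1}^k(w_j-w_{j+1})\sum_{t\le j}R_t\le\sum_{j=1}^k(w_j-w_{j+1})\rho([j])=\sum_{t=1}^kw_tv_t ,$$

which is a contradiction. Hence $\mathcal R_{\rm in}\subseteq\mathcal G\subseteq\mathcal C_{\rm CP}$. ∎

## V. Proof of Corollary 3 and of the Outer Bound in Theorem 4

As in [10], we merge a set of terminals into one. We then apply the two-terminal converse of [1], [2]. Messages may take values in any standard Borel space.

Let $R$ be achievable and fix $\emptyset\ne\mathcal U\subseteq\mathcal S$. Put

$$X=A_{\mathcal U}^n,\qquad Y=A_0^n,\qquad Z=A_{\mathcal U^{\mathrm c}}^n,\qquad L=\sum_{t\in\mathcal U}\log|\mathcal K_t|.$$

### A. Preliminaries

Let $F_j$ be the $j$th message and $F^j=(F_1,\dots,F_j)$. Each $F_j$ is a function of $(X,Z,F^{j-1})$ or of $(Y,Z,F^{j-1})$. In the first case,

$$I(X;Y|Z,F^{j-1})=I(F_j;Y|Z,F^{j-1})+I(X;Y|Z,F^j)\ge I(X;Y|Z,F^j).$$

The second case is symmetric. By induction,

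$$I(X;Y|Z,\mathbf F)\le I(X;Y|Z)=nI(A_{\mathcal U};A_0|A_{\mathcal U^{\mathrm c}}).\tag{12}$$

### B. Converse Proof

For $t\in\mathcal U$, both $Z$ and the keys other than $K_t$ are functions of $(A_{-t}^n,\mathbf F)$. The chain rule, (2) and (6) therefore give

$$H(K_{\mathcal U}|Z,\mathbf F)\ge\sum_{t\in\mathcal U}H(K_t|A_{-t}^n,\mathbf F)=L-o(1).$$

Next, $K_{\mathcal U}$ is a function of $(X,\mathbf F)$ and $\hat K_{\mathcal U}$ is a function of $(Y,\mathbf F)$. By (12), (5) and Fano's inequality,

$$\begin{aligned}
H(K_{\mathcal U}|Z,\mathbf F)&\le I(X;Y|Z,\mathbf F)+H(K_{\mathcal U}|\hat K_{\mathcal U})\\
&\le nI(A_{\mathcal U};A_0|A_{\mathcal U^{\mathrm c}})+\log2+o(1)\,L .
\end{aligned}$$

Combining the two bounds with (7) and $H(K_t)\le\log|\mathcal K_t|$ yields

$$\sum_{t\in\mathcal U}R_t\le\liminf_{n\to\infty}\frac Ln\le I(A_{\mathcal U};A_0|A_{\mathcal U^{\mathrm c}}).$$

Since $\mathcal R_{\rm out}$ is closed, Theorem 4 follows.

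For $T=3$ and $\mathcal S=\{1,2\}$, the inequalities defining $\mathcal R_{\rm out}$ differ from (8) only by the term $I(A_1;A_2|A_3)$. This term vanishes when $A_1-A_3-A_2$ is a Markov chain. Together with Theorem 2, this proves Corollary 3. ∎

## VI. Conclusion

For CMS with finite differential entropies, Zhou's inner bound follows from two-terminal key agreement, the chain rule and time sharing. The multi-terminal Rényi bound [10, Lemma 1] is not needed for this purpose, and we have not reproved it. We have not tried to optimize the exponents, and the capacity region without the Markov condition is not determined here.

## Appendix

### A. Proof of Lemma 1

Let $P(x|z)$ be the conditional probability mass function of $X$ given $Z$, and put $p=\prod_{i=1}^nP(X_i|Z_i)$. Then $p>0$ almost surely and $-\mathbb E\log p=nH(X|Z)$. For fixed $f$,

$$H(f(X^n)|Z^n)=-\mathbb E\log q_f,\qquad q_f=\sum_{x^n}P^n(x^n|Z^n)\,1\{f(x^n)=f(X^n)\}.$$

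Fix $(X^n,Z^n)$ and average over $f$. The term $x^n=X^n$ equals $p$, and every other $x^n$ collides with $X^n$ with probability $1/N$. Thus $\mathbb E_fq_f\le p+1/N$, and Jensen's inequality gives

$$\mathbb E_fH(f(X^n)|Z^n)\ge-\mathbb E\log\Big(p+\frac1N\Big).$$

Factoring out either summand, we can write the right side as

$$\log N-\mathbb E\log(1+Np)\qquad\text{or as}\qquad nH(X|Z)-\mathbb E\log\Big(1+\frac1{Np}\Big).$$

Choose $r'$ strictly between $r$ and $H(X|Z)$.

- If $r<H(X|Z)$, use the first form and put $W_i=e^{r'}P(X_i|Z_i)$.
- If $r>H(X|Z)$, use the second form and put $W_i=e^{-r'}/P(X_i|Z_i)$.

In both cases the $W_i$ are i.i.d. with $\mathbb E\log W_1<0$. Also $\mathbb EW_1<\infty$, since $P(X|Z)\le1$ and $\mathbb E[1/P(X|Z)]\le|\mathcal X|$. For all large $n$ and every $s\in(0,1]$, the subtracted term is at most

$$\mathbb E\log\Big(1+\prod_{i=1}^nW_i\Big)\le\frac1s\big(\mathbb EW_1^s\big)^n,$$

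because $s\log(1+u)\le\log(1+u^s)\le u^s$ for $u\ge0$.

As $s\downarrow0$, the quantity $(W_1^s-1)/s$ decreases from the integrable variable $W_1-1$ to $\log W_1$. By monotone convergence, $\mathbb EW_1^s<1$ for some $s\in(0,1]$. The subtracted term therefore decays exponentially. The finitely many remaining $n$ are absorbed in the constant of $\epsilon_n$. ∎

### B. Proof of Lemma 5

This is the usual approximation of information by finite partitions; see [17] and [18, Theorem 21]. For an integer $m\ge1$, partition each alphabet $\mathbb R^d$ into the half-open dyadic cubes of side $2^{-m}$ in $[-m,m)^d$ and one remaining cell. Let $B_t$ record the cell containing $A_t$. These finite partitions refine as $m$ grows, and together they generate the Borel sets.

Fix $t\in\mathcal T$. Let $Q=P_{A_t}\times P_{A_0A_{>t}}$ and $\Lambda=\mathrm dP_{A_tA_0A_{>t}}/\mathrm dQ$. This derivative exists because $I(A_t;A_0,A_{>t})$ is finite by (4). Let $\Lambda_m=\mathbb E_Q[\Lambda\,|\,B_t,B_0,B_{>t}]$, which is the likelihood ratio of the quantized variables.

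By Lévy's upward martingale theorem, $\Lambda_m\to\Lambda$ almost surely under $Q$. Since $u\log u\ge-1/e$, Fatou's lemma gives

$$\liminf_{m\to\infty}I(B_t;B_0,B_{>t})=\liminf_{m\to\infty}\mathbb E_Q[\Lambda_m\log\Lambda_m]\ge\mathbb E_Q[\Lambda\log\Lambda]=I(A_t;A_0,A_{>t}).$$

There are finitely many $t$, so one sufficiently large $m$ serves for all of them. ∎

## References

[1] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[4] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

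[5] S. Nitinawarat and P. Narayan, "Secret key generation for correlated Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[6] C. Ye and P. Narayan, "The private key capacity region for three terminals," arXiv:cs/0511051.

[7] H. Zhang, L. Lai, Y. Liang, and H. Wang, "The capacity region of the source-type model for secret key and private key generation," arXiv:1404.6471.

[8] H. Zhang, Y. Liang, L. Lai, and S. Shamai (Shitz), "Multi-key generation over a cellular model with a helper," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[9] R. A. Chou and A. Yener, "Secret-key generation in many-to-one networks: An integrated game-theoretic and information-theoretic approach," arXiv:1710.04643.

[10] L. Zhou, "Multiple private key generation for continuous memoryless sources with a helper," arXiv:2009.02852.

[11] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

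[12] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[13] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[14] V. Y. F. Tan and M. Hayashi, "Analysis of remaining uncertainties and exponents under various conditional Rényi entropies," arXiv:1605.09551.

[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013.

[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[17] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*, Holden-Day, 1964.

[18] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.
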